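# When More Data Cannot Hurt in Sequential Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential inverse problem, one signal is observed repeatedly through varying forward operators. We ask whether a regularized estimator can guarantee that no new observation, however poor, raises its risk at any signal. For Bayes estimators, the answer is decided by an assumption usually made for convenience. Given an algebra of operators, some proper prior with full support offers the guarantee, for the signal and for each of its blurred versions, if and only if the operators share their right singular vectors. We describe all proper priors with this property. For unrestricted operators, the only prior density that protects every pixel is the flat one. With shared singular vectors, we give an explicit tuning-free estimator that is admissible, is improved by every informative observation, and satisfies an oracle inequality with factor $(2+o(1))\log p$. We also show that the guarantee itself forces this factor on every estimator, Bayes or not.

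## 1. Introduction

Sky surveys and imaging satellites return to the same scene many times, and the quality of their frames varies widely. An automated pipeline should be able to accept every frame without risk of spoiling the reconstruction. Homrighausen and Genovese (2012), hereafter HG, study such data through the model

$$\mathbf Y_i=K_i\theta+\varepsilon\mathbf W_i,\qquad i=1,2,\ldots,\tag{1}$$

where $\theta\in\mathbb R^p$, the $K_i$ are forward operators, and the $\mathbf W_i$ are independent $N(0,I_p)$ vectors. They ask for an estimator that has no tuning parameters and is cheap to update, and they construct one under their assumption (A3), that one unitary matrix diagonalizes every $K_i$. They also observe, in an imaging example, that a very poor frame left their reconstruction no worse. Our question is whether this can be guaranteed.

**Example (fully blurred frames).** The HG estimator does not guarantee it. That estimator multiplies the $j$th Fourier coefficient $B_{nj}$ of the least squares estimate by $(1-\Omega_n^2\varepsilon^2/(\Delta_{nj}|B_{nj}|^2))_+$. Here $\Delta_{nj}$ are the eigenvalues of $\sum_iK_i^\top K_i$, and $\Omega_n^2=(p-2)(1+\max_j\Delta_{nj}/\min_j\Delta_{nj})$.

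Take $p\ge3$ and $K_1=I$. After this frame the risk is at most $p\varepsilon^2(1+\Omega_1)^2$ for every $\theta$. Let all later frames have $K_i=\mathbf 1\mathbf 1^\top/p$. Then $\Omega_n\to\infty$, and all non-constant frequencies are eventually set to zero. Sufficiently many uniformly grey frames therefore erase the picture. The infinite sequence violates HG's asymptotic conditioning assumption, but each finite part of it begins a sequence that does not.

Posterior means are the natural candidates for a guarantee. They are updated recursively, and their risk *averaged over the prior* never increases with more data. At a fixed signal this can fail. For example, fixed Tikhonov regularization has risk proportional to $\Delta/(\Delta+\gamma)^2$ at a zero coefficient, and this initially increases with the information $\Delta$.

Risk monotonicity has been studied mainly for identically distributed samples, following Viering, Mey and Loog (2019); see Viering and Loog (2022) for a review. Pestov (2022) and Bousquet et al. (2022) construct monotone classifiers. Nakkiran et al. (2021) prove monotonicity for ridge regression with isotropic random design, when the penalty is tuned optimally for the true signal. Kagan et al. (2013) treat Pitman estimators, which are Bayes for the flat prior. Sellke and Yin (2025) treat maximum likelihood in Gaussian and Gamma models. Meng and Xie (2014) discuss how inefficient procedures can be harmed by additional heteroscedastic data.

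Here the new observation is arbitrary within a class of operators, the signal is fixed, and the estimator shrinks without knowledge of the signal. To our knowledge, neither the existence nor the structure of monotone priors has been established in this setting.

Section 2 states the main results. Section 3 treats computation and estimators that are not Bayes. Appendix A proves the impossibility results, and Appendix B proves the positive ones.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the Loewner order. Projections are orthogonal, and $P^\perp=I-P$. The $N(0,tI)$ density is $\phi_t$, and $\Phi$ is the standard normal distribution function.

## 2. Methodology and main results

We assume the following.

- **(C1)** The noise level $\varepsilon$ and the operators $K_i$ are known and non-random.
- **(C2)** The possible operators form an algebra $\mathcal A$ of real $p\times p$ matrices that contains $I$ and is closed under transposition.

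Examples are the circular convolutions and the set of all matrices. The condition whose role we determine is:

- **(C3)** The matrices $K^\top K$, $K\in\mathcal A$, commute.

This is the weakened form of (A3) mentioned in Appendix A of HG. Operators satisfying (A3) generate an algebra satisfying (C3).

Once the signal is identified, a sufficient statistic is

$$\mathbf B=\varepsilon^{-2}\Sigma\sum_iK_i^\top\mathbf Y_i\sim N(\theta,\Sigma),\qquad \Sigma=\varepsilon^2\Big(\sum_iK_i^\top K_i\Big)^{-1}.$$

Every positive semidefinite member of $\mathcal A$ has a square root in $\mathcal A$. Hence one more observation can change $\Sigma$ to any positive definite $\Sigma'\preceq\Sigma$ in $\mathcal A$, and to nothing else.

For an estimator $\hat\theta(\mathbf B,\Sigma)$, put

$$R_Q(\theta,\Sigma)=\mathbb E_\theta|Q(\hat\theta-\theta)|^2,\qquad R=R_I .$$

The estimator is **monotone** if $R(\theta,\Sigma')\le R(\theta,\Sigma)$ for all $\theta$ and all positive definite $\Sigma'\preceq\Sigma$ in $\mathcal A$. It is **strongly monotone** if the same holds for $R_Q$ for every $Q\in\mathcal A$. In that case the prediction of any future frame $Q\theta$ is protected as well.

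A *prior* is a nonzero measure $\pi$ with $\int e^{-c|\theta|^2}d\pi<\infty$ for all $c>0$. It does not depend on the operators. We call it (strongly) monotone if its posterior mean is. For a prior $\mu$ on any Euclidean space, $\delta_\mu(x,t)$ and $r_\mu(a,t)$ denote the posterior mean and its risk when $X\sim N(a,tI)$.

By the structure theorem for real matrix $*$-algebras (see Murota et al., 2010), $\mathbb R^p$ is an orthogonal sum of *blocks* $\mathbb F^{d\times m}$. Here $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, $d$ and $m$ depend on the block. The algebra $\mathcal A$ is the direct sum of the algebras $M_d(\mathbb F)$, acting by left multiplication, and transposition corresponds to the conjugate transpose. We call a block *scalar* if $d=1$. Symmetric members of $\mathcal A$ act on a scalar block as multiples of the identity, and (C3) holds exactly when all blocks are scalar.

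### 2.1 Overview and main results

A proper prior with full support gives an estimator that is consistent at every signal (Lemma 7). Our main result says when such a prior can be immune to new data.

**Theorem 1.** *Assume (C1) and (C2).*

*(i) A strongly monotone proper prior with full support exists if and only if (C3) holds.*

*(ii) If some block is neither scalar nor of type $M_2(\mathbb R)$, then no proper prior with full support is even monotone.*

No moment, smoothness or symmetry condition is placed on the prior.

Part (ii) applies to all matrices when $p\ge3$. It also applies to undersampled detectors. Let $p=dq$ with $d\ge2$ and $q\ge3$. The convolutions, together with the mask that keeps every $d$th pixel, generate all matrices that commute with the shift by $d$. This algebra has a block of type $M_d(\mathbb C)$.

Part (i) follows from the next two theorems. The first describes the strongly monotone proper priors.

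**Theorem 2.** *A proper prior is strongly monotone if and only if*

*(a) the blocks of $\theta$ are independent;*

*(b) every non-scalar block is almost surely constant; and*

*(c) for the law $\mu$ of each scalar block, $r_\mu(a,t)$ is nondecreasing in $t$ for every $a$.*

*A law satisfying (c) is a point mass or has infinite second moment.*

Thus any dependence between blocks, such as a shared hierarchical scale, allows some observation to do harm. So does finite, nonzero prior variance. The second theorem shows that (c) can nevertheless be met by any normal scale mixture that is vague enough about its scale.

**Theorem 3.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\gamma$ be a positive, continuously differentiable probability density on $\mathbb R$ with $|\gamma'/\gamma|\le\kappa_0$, and let $\mu=\int N(0,e^\tau)\gamma(\tau)\,d\tau$. Then $\partial_t r_\mu(a,t)>0$ for all $a\in\mathbb R$ and $t>0$.*

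One example is $\gamma(\tau)\propto1/\cosh(\kappa_0\tau)$.

### 2.2 Improper priors

The flat prior gives least squares, which is strongly monotone for every $\mathcal A$. For unrestricted operators, no other density is.

**Theorem 4.** *Let $p\ge2$, let $\mathcal A$ contain all matrices, and let the prior have a Lebesgue density $f$, integrable or not. Suppose that, for two distinct coordinates, the mean squared error of the posterior mean is never increased by an observation, at any $\theta$. Then $f$ is constant almost everywhere.*

Least squares is inadmissible for $p\ge3$ (Stein, 1956). In those dimensions, therefore, no prior density gives an admissible estimator that protects every pixel.

### 2.3 A tuning-free estimator

Under (C3) this conflict disappears. Let $p\ge3$, and fix a real orthonormal basis that diagonalizes the symmetric members of $\mathcal A$. In this basis, write $\beta_j$ for the coordinates of $\theta$ and $B_j\sim N(\beta_j,\sigma_j^2)$ for those of $\mathbf B$. Set $\alpha=2/p$ and

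$$\hat\beta_j=g\Big(\frac{B_j^2}{2\sigma_j^2}\Big)B_j,\qquad g(y)=\alpha\,\frac{{}_1F_1(\alpha/2+1;3/2;y)}{{}_1F_1(\alpha/2;1/2;y)}.\tag{2}$$

This is the posterior mean for the density $\prod_j|\beta_j|^{\alpha-1}$.

Power priors and their hypergeometric shrinkage factors are classical. For related priors see Strawderman (1971), Polson and Scott (2012) and Gao and You (2026). For coordinatewise use of heavy-tailed mixtures see Carvalho, Polson and Scott (2010). Our contribution is the following set of guarantees.

**Theorem 5.** *Under (C1)–(C3), the estimator (2) has these properties.*

*(i) It is strongly monotone. Moreover, for $\Sigma'\preceq\Sigma$,*
$$R(\theta,\Sigma)-R(\theta,\Sigma')\ge\tfrac2p\operatorname{tr}(\Sigma-\Sigma').$$

*(ii) It is admissible for every $\Sigma$.*

*(iii) There is a number $L_p\le(2+o(1))\log p$, depending only on $p$, such that*
$$R(\theta,\Sigma)\le\frac2p\operatorname{tr}\Sigma+\sum_j\min(\beta_j^2,L_p\sigma_j^2)\le\frac2p\operatorname{tr}\Sigma+(1+L_p)\sum_j\frac{\beta_j^2\sigma_j^2}{\beta_j^2+\sigma_j^2}.$$

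The last sum is the risk of the best coordinatewise linear estimator, the real-basis version of HG's oracle. Some additive term is unavoidable, because this oracle has zero risk at $\theta=0$. The bound has the form found by Donoho and Johnstone (1994) for soft thresholding. It holds at every sample size, with no restriction on the signal or on the conditioning of $\Sigma$.

## 3. Computational concerns and alternate methods

### 3.1 Computations

The estimator (2) needs only the coordinates of $\sum_iK_i^\top\mathbf Y_i$ and the eigenvalues of $\sum_iK_i^\top K_i$. Both are running sums. For convolutions, an update costs $O(p\log p)$ operations and $p$ evaluations of the fixed function $g$.

### 3.2 Leaving the Bayes class is not enough

Monotonicity has a price for every estimator. To measure it, we compare with a fixed spectral cut-off, which projects $\mathbf B$ onto the eigenvectors of $\Sigma$ with eigenvalue at most one. Call its risk $R^{\rm cut}$.

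Let $\Lambda(\mathcal A)$ be the infimum of the constants $\Lambda$ for which some monotone estimator $\hat\theta(\mathbf B,\Sigma)$ satisfies

$$R(\theta,\Sigma)\le\Lambda\{1+R^{\rm cut}(\theta,\Sigma)\}\quad\text{for all }\theta\text{ and all }\Sigma\in\mathcal A\text{ with }I\preceq\Sigma\preceq2I .$$

Without monotonicity, $\Lambda=1$ would suffice.

**Proposition 6.** *For the diagonal matrices, $\Lambda(\mathcal A)=(2+o(1))\log p$, and (2) attains this order and constant. For the algebra of all matrices, $p/2\le\Lambda(\mathcal A)\le2p$.*

The reason is that a monotone estimator must do as well as it would have done with any part of its information. A comparison with one fixed estimator thereby becomes an oracle inequality.

## 4. Discussion

Shared singular vectors are usually assumed in order to make sequential inverse problems tractable. Theorem 1 shows that they are also exactly what permits proper Bayesian regularization to be harmless. When they are present, (2) combines this property with admissibility and an optimal logarithmic factor.

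Three limits of our results should be noted.

- We have not settled Theorem 1(ii) when all non-scalar blocks are of type $M_2(\mathbb R)$. There our proof excludes only monotone full-support priors with a finite first moment. Part (i) has no such exception.
- Theorem 4 concerns individual pixels. We do not classify the improper priors that are monotone in total risk.
- The impossibility results use the whole algebra, and smaller sets of operators may allow more priors. The positive results hold for every subset.

## Appendix A: Proofs of the impossibility results

Our main device is to stretch some coordinates of the prior and pass to a limit. The first lemma justifies this.

**Lemma 7.** *(i) Let $\pi_k,\pi$ be priors. Suppose $\pi_k\to\pi$ vaguely and $\sup_k\int e^{-c|\theta|^2}d\pi_k<\infty$ for every $c>0$. If $\theta_k\to\theta$, then for fixed $Q$ and $\Sigma$, the risk $R_Q(\theta_k,\Sigma)$ under $\pi_k$ converges to $R_Q(\theta,\Sigma)$ under $\pi$.*

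*(ii) If $\pi$ is proper and $\theta\in\operatorname{supp}\pi$, then $r_\pi(\theta,t)\to0$ as $t\to0$.*

*Proof.* Jensen's inequality under the posterior gives

$$\exp\Big(\frac{|\delta_\pi(x,t)-x|^2}{4t}\Big)\le\frac{\int e^{-|\vartheta-x|^2/4t}\,d\pi(\vartheta)}{\int e^{-|\vartheta-x|^2/2t}\,d\pi(\vartheta)}.\tag{3}$$

For (i), change variables so that $\Sigma=I$. The hypotheses give pointwise convergence of the posterior means. For $\pi_k$ and $t=1$, the right side of (3) is at most

$$e^{5|x|^2/4}\int e^{-|\vartheta|^2/8}d\pi_k\Big/\int e^{-|\vartheta|^2}d\pi_k .$$

Thus $|\delta_{\pi_k}(x,1)|\le C(1+|x|)$ uniformly in $k$, and dominated convergence applies.

For (ii), let $w>0$ be the prior mass of the ball of radius $\eta$ about $\theta$. By (3),
$$|\delta_\pi(x,t)-x|^2\le2(|x-\theta|+\eta)^2+4t\log(1/w).$$
Take expectations, let $t\to0$, and then let $\eta\to0$. ∎

**Lemma 8.** *Let $\mu$ be a probability measure with finite second moment and mean $\bar a$. If $r_\mu(\bar a,t)$ is nondecreasing over rational $t>0$, then $\mu$ is a point mass.*

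*Proof.* Translate so that $\bar a=0$, and let $v=\int|a|^2d\mu$. By Jensen's inequality, $(\mu*\phi_t)(x)\ge e^{-v/2t}\phi_t(x)$. Hence, with $a\sim\mu$ and an independent standard normal $Z$,

$$r_\mu(0,t)\le e^{v/2t}\,\mathbb E|\delta_\mu(a+\sqrt tZ,t)|^2 .$$

Fix $(a,Z)$, put $x=a+\sqrt tZ$, and let $t\to\infty$. The likelihood $\exp(\vartheta\cdot x/t-|\vartheta|^2/2t)$ tends to one and is bounded by $e^{|x|^2/2t}=O(1)$. So the posterior mean tends to zero. Its squared norm is uniformly integrable, since it is a conditional expectation of a square integrable vector. Therefore $r_\mu(0,t)\to0$.

Monotonicity now gives $r_\mu(0,1)=0$, so $\delta_\mu(\cdot,1)\equiv0$. The Jacobian of this function is the posterior covariance, which must vanish. The posterior is equivalent to $\mu$, so $\mu$ is a point mass. ∎

**Proof of Theorem 2.** Suppose (a)–(c) hold. Each block is then estimated from its own data. The error on a non-scalar block is constant, and $Q^\top Q$ and $\Sigma$ are multiples of the identity on each scalar block. Strong monotonicity follows.

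Conversely, let $\pi$ be strongly monotone and let $P\in\mathcal A$ be a projection. Write $\theta=(a,b)=(P\theta,P^\perp\theta)$, and let $\pi_P$ be the law of $a$. We first show that $a$ and $b$ are independent.

Take $\Sigma=P+sP^\perp$ and rescale $b$ by $s^{-1/2}$. The covariance becomes $I$. As $s\to\infty$, the prior converges to the product of $\pi_P$ and a point mass at zero. Monotonicity of $R_P$ and Lemma 7(i) give

$$R_P((a,0),I)\le r_{\pi_P}(a,1)\quad\text{for all }a.\tag{4}$$

Let $\hat a(x,y)$ be the posterior mean of $a$ under $\pi$ when $\Sigma=I$. The left side of (4) is the risk of the randomized estimator $\hat a(X,Z')$, where $X\sim N(a,I)$ and $Z'$ is an independent standard normal vector. Integrate (4) against $\pi_P$. The right side becomes the Bayes risk, which is finite. The left side becomes the Bayes risk plus $\mathbb E|\hat a(X,Z')-\delta_{\pi_P}(X,1)|^2$. This last term must vanish, so by continuity $\hat a(x,y)$ does not depend on $y$.

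Now $\hat a=\nabla_x\log M$, where
$$M(x,y)=\int e^{x\cdot a+y\cdot b-|\theta|^2/2}\,d\pi .$$
Thus $M$ is a function of $x$ times a function of $y$. By uniqueness of Laplace transforms, $e^{-|\theta|^2/2}\pi$ is a product measure, and hence so is $\pi$.

It follows that $R_P(\theta,tI)=r_{\pi_P}(a,t)$, so this function is nondecreasing in $t$. Taking for $P$ the projections onto the blocks proves (a) and (c).

For (b), let $\xi_1,\ldots,\xi_d$ be the rows of a block with $d\ge2$. For a unit vector $u\in\mathbb F^d$, let $P_u\in\mathcal A$ act as $uu^*$ on this block and as zero elsewhere. The choice $u=e_i$ shows that the rows are independent. The choice $u=(e_i+e_j)/\sqrt2$ shows that $\xi_i+\xi_j$ and $\xi_i-\xi_j$ are independent.

The Kac–Bernstein theorem states that two independent real random variables with independent sum and difference are normal, possibly degenerate. No moments need be assumed (Feller, 1971, Section XV.8). Applied to each real coordinate, it shows that $\xi_i$ has finite second moment. Lemma 8, with $P=P_{e_i}$, makes $\xi_i$ constant. The final assertion of the theorem is also Lemma 8. ∎

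**Proof of Theorem 1.** For (i), if (C3) fails then there is a non-scalar block, and Theorem 2(b) rules out full support. If (C3) holds, give the coordinates in a diagonalizing basis independent priors from Theorem 3, which is proved in Appendix B. Since $Q^\top Q$ and $\Sigma$ are diagonal, the product prior is strongly monotone.

For (ii), suppose that $\pi$ is proper and monotone and has full support.

*Step 1: a projection with finite conditional variances.* Use the block in the hypothesis, and let $d_{\mathbb F}$ be the real dimension of $\mathbb F$. Then $d_{\mathbb F}(d-1)\ge2$. Let $u$ be uniform on the unit sphere of $\mathbb F^d$.

Fix $\theta$, and let $z$ be the longest column of its component in this block. We may assume $z\ne0$, since otherwise $P_u\theta=0$. Then
$$|P_u\theta|^2\le m|z|^2,\qquad |P_u^\perp\theta|^2\ge|z|^2S,$$
where $S=1-|u^*z|^2/|z|^2$ has the $\mathrm{Beta}(d_{\mathbb F}(d-1)/2,\,d_{\mathbb F}/2)$ law. The first parameter is at least one, so $\mathbb P(S\le\eta)\le C\eta$. Hence, uniformly in $\theta$,

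$$\mathbb E_u\big[|P_u\theta|^2\,\mathbf 1\{|P_u^\perp\theta|\le\rho\}\big]\le Cm\rho^2.\tag{5}$$

By Fubini's theorem, there is a $P=P_u$ for which the bracket in (5) is $\pi$-integrable for every integer $\rho$. Write $\theta=(a,b)=(P\theta,P^\perp\theta)$. The conditional law $\mu_b$ of $a$ given $b$ then has finite second moment for almost every $b$.

(For a block $M_2(\mathbb R)$, the right side of (5) becomes $C\rho|\theta|$. This accounts for the first moment condition in Section 4.)

*Step 2: passing to the conditional laws.* We claim that there is a sequence $s_k\downarrow0$ such that, for almost every $b$, all $a_0$ and all rational $t>0$,

$$R\big((a_0,b),\,tP+s_kP^\perp\big)\to r_{\mu_b}(a_0,t).\tag{6}$$

Let $(a,b)\sim\pi$, $X=a+\sqrt tZ$ and $Y_s=b+W_s$. Here $Z$ is standard normal, $W$ is a Brownian motion, and both are independent of each other and of $\theta$. The posterior means given $(X,Y_s)$ are

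$$\hat a_s=X-\sqrt t\,\mathbb E[Z\mid X,Y_s],\qquad \hat b_s=b+W_s-\mathbb E[W_s\mid X,Y_s].$$

These are unchanged if we condition on $\sigma(X,Y_v:v\ge s)$ instead. As $s\downarrow0$, these $\sigma$-fields increase to $\sigma(X,b,W)$. Martingale convergence therefore gives
$$D_s:=\big|(\hat a_s,\hat b_s)-(\delta_{\mu_b}(X,t),b)\big|\to0\quad\text{in }L^4.$$
By a diagonal argument, we may choose $s_k$ so that $\mathbb E[D_{s_k}^4\mid b]\to0$ almost surely for all rational $t$.

Given $b$, the density $m_b=\mu_b*\phi_t$ of $X$ is at least $c\exp(-(|x|+\rho)^2/2t)$, for some $c,\rho>0$ depending on $b$ and $t$. Thus $\chi=\int\phi_t(x-a_0)^2/m_b(x)\,dx$ is finite for every $a_0$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{(a_0,b)}D_{s_k}^2\le\big(\chi\,\mathbb E[D_{s_k}^4\mid b]\big)^{1/2}\to0 .$$
This proves (6).

*Step 3: the contradiction.* Fix $b$ for which Steps 1 and 2 hold. By (6) and monotonicity, $r_{\mu_b}(a_0,t)$ is nondecreasing over rational $t$. By Lemma 8, $\mu_b$ is a point mass at some $\bar a$. Since $tP+s_kP^\perp\preceq tI$ for large $k$, (6) also gives
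$$R((a_0,b),tI)\ge|a_0-\bar a|^2\quad\text{for all rational }t>0.$$
For $a_0\ne\bar a$, this contradicts Lemma 7(ii). ∎

**Proof of Theorem 4.** Write $\theta=(\theta_1,\theta')$, and suppose the first coordinate is protected. We show that $f$ depends only on $\theta_1$, up to a null set. The same argument for a second coordinate then makes $f$ constant.

For $z\in\mathbb R$ and $0<\eta\le1$, put $\xi=(\theta_1-z)/\eta$. This affine change preserves the Loewner order. So the prior with density $f(z+\eta\xi,\theta')$ also protects its first coordinate.

Let $F_c(z)=\int f(z,\theta')e^{-c|\theta'|^2}d\theta'$. Almost every $z$ is a Lebesgue point of the map $z\mapsto f(z,\cdot)\in L^1(e^{-c|\theta'|^2}d\theta')$, simultaneously for $c=1,1/2,1/3,\ldots$. Fix such a $z$ with $f(z,\cdot)\ne0$. As $\eta\to0$, the rescaled priors converge vaguely to $d\xi\otimes\mu$, where $d\mu=f(z,\theta')\,d\theta'$.

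The integrals $\int e^{-c\xi^2}F_c(z+\eta\xi)\,d\xi$ are bounded in $\eta$. On $|\eta\xi|\le1$, this holds because the averages of $F_c$ over intervals centered at $z$ are bounded. The remaining part is at most $C\int e^{-cw^2/2}F_c(z+w)\,dw$, which is finite. By Lemma 7(i), the prior $d\xi\otimes\mu$ protects $\xi$.

Now let the noise vector be $(N_0+N'_j,\,N')$, where $N_0\sim N(0,1)$ and $N'\sim N(0,I_{p-1})$ are independent. For every $h>0$, its covariance satisfies
$$\Sigma\preceq\operatorname{diag}\big(2(1+h),\,(1+1/h)I_{p-1}\big).$$
Write the data as $(X_1,X')$. At the diagonal covariance, the posterior mean of $\xi$ is $X_1$, with risk $2(1+h)$. At $\Sigma$, it is $X_1-X'_j+\delta_{\mu,j}(X',1)$, with error $N_0+\delta_{\mu,j}(X',1)-\theta'_j$. Letting $h\to0$ gives

$$\mathbb E_{\theta'}\big(\delta_{\mu,j}(X',1)-\theta'_j\big)^2\le1\quad\text{for all }\theta'\text{ and }j .$$

With the other coordinates of $\theta'$ held fixed, $\delta_{\mu,j}$ is a randomized estimator of a univariate normal mean that is at least as good as $X'_j$. The estimator $X_j'$ is admissible (Blyth, 1951) and the loss is strictly convex, so the two coincide.

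Therefore $\nabla\log\int e^{x\cdot\vartheta-|\vartheta|^2/2}d\mu=x$. By uniqueness of Laplace transforms, $\mu$ is a multiple of Lebesgue measure. So $f(z,\cdot)$ is almost everywhere constant, for almost every $z$. ∎

## Appendix B: Proofs of the positive results

Consider the scalar prior $\mu=\int N(0,e^\tau)\gamma(\tau)\,d\tau$. The function $\gamma$ is either as in Theorem 3, or is $e^{\alpha\tau/2}$ with $0<\alpha<1$. In the second case, $\mu$ has density proportional to $|a|^{\alpha-1}$.

For $X\sim N(a,t)$, put
$$s=\log t,\qquad y=X^2/2t,\qquad \lambda=e^\tau/(e^\tau+t),\qquad \ell=\gamma'(\tau)/\gamma(\tau).$$
The posterior density of $\lambda$ on $(0,1)$ is proportional to

$$\gamma\Big(s+\log\frac{\lambda}{1-\lambda}\Big)\,\lambda^{-1}(1-\lambda)^{-1/2}e^{\lambda y}.\tag{7}$$

We write $\mathsf E$, $\mathsf{Var}$ and $\mathsf{Cov}$ for moments under (7), and define

$$g=\mathsf E\lambda,\qquad V=\mathsf{Var}\,\lambda,\qquad \psi=g-2y\,\mathsf E[\lambda(1-\lambda)]=g-2y(g-g^2-V).$$

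The posterior mean of $a$ is $gX$. For these functions of $(y,s)$, a prime denotes $\partial_y$ and a dot denotes $\partial_s$. From (7), $g'=V$ and $\dot g=\mathsf{Cov}(\lambda,\ell)$. In particular, $g$ increases in $y$.

The posterior density of $\tau$ is proportional to $\gamma(\tau)(1-\lambda)^{1/2}e^{\lambda y}$, which vanishes at $\pm\infty$. Its logarithmic derivative is $\ell-\lambda/2+y\lambda(1-\lambda)$, and this has posterior mean zero. Hence

$$\psi=2\,\mathsf E\ell,\qquad \psi'=2\dot g.\tag{8}$$

Finally, let $\langle\cdot\rangle_k$ denote expectation for $y\sim\mathrm{Gamma}(k+\tfrac12)$, and let $N$ be Poisson with mean $\nu=a^2/2t$. The sampling law of $y$ is the $\mathrm{Gamma}(N+\tfrac12)$ mixture.

**Lemma 9.** *Put $u_k=2\langle yg^2\rangle_k-4k\langle g\rangle_k$. Then*

$$\langle\psi\rangle_k=2\langle yg^2\rangle_k-2k\langle g\rangle_k,\qquad r_\mu(a,t)=a^2+t\,\mathbb Eu_N.\tag{9}$$

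*Moreover, $\partial_tr_\mu(a,t)=\mathbb Ec_N$, where*

$$c_k=u_k-k(u_k-u_{k-1})+\dot u_k=\big\langle\psi+\dot\psi-4k\dot g+2k(k-1)V\big\rangle_k.\tag{10}$$

*Proof.* All the functions involved grow at most polynomially. This justifies differentiating under expectations, and it gives the standard identities

$$\langle yf'\rangle_k=\langle(y-k-\tfrac12)f\rangle_k,\qquad \langle f\rangle_k-\langle f\rangle_{k-1}=\langle f'\rangle_k\quad(k\ge1),$$

$$\nu\,\partial_\nu\mathbb Eh_N=\mathbb E[(N-\nu)h_N]=\mathbb E[N(h_N-h_{N-1})].$$

The first identity, with $f=g$, gives the formula for $\langle\psi\rangle_k$.

Put $x=X/\sqrt t$ and $z=a/\sqrt t$. Then
$$z\,\mathbb E[xg]=z\,\partial_z\mathbb Eg+z^2\,\mathbb Eg=2\,\mathbb E[N\langle g\rangle_N].$$
Expanding $r_\mu=t\,\mathbb E(xg-z)^2$ proves the rest of (9). Since $t\,\partial_t\nu=-\nu$, differentiating in $t$ gives the first form of $c_k$.

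For the second form, write $u_k=\langle\psi\rangle_k-2k\langle g\rangle_k$. For $k\ge1$,
$$u_k-u_{k-1}=\langle\psi'-2g-2(k-1)V\rangle_k .$$
Substitute this and use (8). ∎

**Proof of Theorem 3.** Let $|\ell|\le\kappa$, with $\kappa$ small. Throughout, $c$ and $C$ are positive absolute constants.

*Step 1: pointwise bounds.* Let $\mathsf P^*$ be the law (7) reweighted by $\lambda$. Put $w=1-\lambda$ and $v=(1+y)w$. Under $\mathsf P^*$, the density of $w$ on $(0,1)$ is proportional to
$$\gamma\Big(s+\log\frac{1-w}{w}\Big)w^{-1/2}e^{-wy}.$$

Let $\mathsf P^0$ be the same law with $\gamma$ replaced by a constant. Under $\mathsf P^0$, the density of $v$ lies between two constant multiples of $v^{-1/2}e^{-v}$ on $(0,1+y)$. Hence $\mathsf E^0v\le C$ and $\mathsf{Var}^0v\ge c$. Also $2y\,\mathsf E^0w\le1$, because $yw$ is a $\mathrm{Gamma}(\tfrac12)$ variable conditioned to be less than $y$.

The ratio $d\mathsf P^*/d\mathsf P^0$ is proportional to $e^H$, where $|H|\le\kappa T$ and $T=|\log(v/(1-w))|$. We have
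$$e^{T/4}\le v^{-1/4}+v^{1/4}(1-w)^{-1/4}.$$
Splitting at $w=1/2$ shows that $\mathsf E^0[(1+v^2)e^{T/4}]\le C$, uniformly in $y$. For $\kappa\le1/8$ we have $|e^H-1|\le C\kappa e^{T/4}$. So the first two moments of $v$ under $\mathsf P^*$ and $\mathsf P^0$ differ by at most $C\kappa$. With $\omega=1-2y\,\mathsf E^*w$, this gives

$$\mathsf E^*w\le\frac C{1+y},\qquad \mathsf{Var}^*w\ge\frac c{(1+y)^2},\qquad -C\kappa\le\omega\le1 .$$

We record four consequences of the definitions:

- $\psi=g\omega$;
- $V\ge\mathsf E[\lambda(\lambda-g)^2]\ge g\,\mathsf{Var}^*w$;
- $|\dot g|\le\kappa\,\mathsf E|\lambda-g|\le2\kappa g(1-g)=2\kappa(V+g\,\mathsf E^*w)$;
- $|\dot\omega|=2y\,|\mathsf{Cov}^*(w,\ell)|\le4\kappa y\,\mathsf E^*w\le C\kappa$.

Combining these,

$$-C\kappa g\le\psi\le g,\qquad|\dot\psi|\le C\kappa g,\qquad V\ge\frac{cg}{(1+y)^2},\tag{11}$$

$$|\dot g|\le2\kappa g,\qquad |\dot g|\le2\kappa V+\frac{C\kappa g}{1+y}.\tag{12}$$

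*Step 2: the terms with $k\ge2$.* Put $q=k-\tfrac12$. Since $\langle qf/y\rangle_k=\langle f\rangle_{k-1}$ for any $f$,

$$\langle V\rangle_k=\langle g\rangle_k-\langle g\rangle_{k-1}=\big\langle(g-g(q))(1-q/y)\big\rangle_k .$$

The last integrand is nonnegative, and $1-q/y\ge1/2$ for $y>2q$. The $\mathrm{Gamma}(q+1)$ probability of $[q,2q]$ is bounded below, uniformly in $k$. Therefore

$$\langle g\mathbf 1_{y>2q}\rangle_k\le2\langle V\rangle_k+g(q)\le2\langle V\rangle_k+C\langle g\mathbf 1_{y\le2q}\rangle_k .$$

By (11), $\langle g\mathbf 1_{y\le2q}\rangle_k\le Ck^2\langle V\rangle_k$. Thus $\langle g\rangle_k\le Ck^2\langle V\rangle_k$. We also have $\langle g/y\rangle_k=\langle g\rangle_{k-1}/q\le\langle g\rangle_k/q$. Inserting (11) and (12) in (10), we find that for small $\kappa$,

$$c_k\ge\{2k(k-1)-8\kappa k\}\langle V\rangle_k-C\kappa\langle g\rangle_k\ge c\,\langle g\rangle_k\qquad(k\ge2).\tag{13}$$

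*Step 3: the terms with $k=0,1$.* Put $A_k=\langle yg^2\rangle_k$. We have $\dot u_k=4\langle(yg-k)\dot g\rangle_k$. By (10) and (12),

$$c_0=u_0+\dot u_0\ge A_0,\qquad c_1=u_0+\dot u_1\ge-8\kappa\,(A_1+\langle g\rangle_1).$$

Combine the first formula in (9) with the bounds on $\psi$ in (11). For $k=1$, this gives $\langle g\rangle_1\le2A_1$. For $k=2$, it gives $A_2\le\frac52\langle g\rangle_2$. Hence $c_1\ge-24\kappa A_1$ and, by (13), $c_2\ge cA_2$.

By the Cauchy–Schwarz inequality,
$$A_1^2\le\frac{\Gamma(1/2)\Gamma(5/2)}{\Gamma(3/2)^2}A_0A_2=3A_0A_2 .$$
So if $c_1<0$, then $c_1^2\le C\kappa^2c_0c_2<2c_0c_2$ for small $\kappa$. In either case, the quadratic $c_0+c_1\nu+c_2\nu^2/2$ is positive for $\nu\ge0$. Together with (13), this yields

$$\partial_tr_\mu(a,t)=e^{-\nu}\sum_{k\ge0}\frac{c_k\nu^k}{k!}>0 .\qquad∎$$

**Proof of Theorem 5.** Take $\gamma(\tau)=e^{\alpha\tau/2}$. Then (7) is the $\mathrm{Beta}(\alpha/2,(1-\alpha)/2)$ law tilted by $e^{\lambda y}$. The moment generating function of this Beta law is ${}_1F_1(\alpha/2;1/2;y)$, so $g$ is the function in (2). It does not depend on $s$, and (8) gives $\psi\equiv\alpha$.

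*Part (i).* By (10), $c_k=\alpha+2k(k-1)\langle V\rangle_k\ge\alpha$. Hence $\partial_tr_\mu\ge\alpha$. Sum over the coordinates, weighting by the diagonal entries of $Q^\top Q$.

*Part (iii).* With $z=|a|/\sqrt t$, (9) becomes

$$r_\mu(a,t)=t\{\alpha+G(z)\},\qquad G(z)=2\,\mathbb E[N\langle1-g\rangle_N]=z^2\,\mathbb E\langle1-g\rangle_{N+1}.$$

Clearly $G(z)\le z^2$. Define $L_p=\sup_zG(z)$. The first inequality in (iii) follows, and the second is elementary. It remains to bound $L_p$.

Fix $0<\eta<1/3$. Since $\psi=\alpha$, we have $\mathsf E[\lambda(1-\lambda)]=(g-\alpha)/2y\le1/2y$. Therefore
$$1-g\le\mathsf P(\lambda<\eta)+\frac1{2\eta y}.$$
For $\alpha\le2/3$, the untilted Beta density is at least $c\alpha$ on $(0,1)$. Comparing the tilted masses of $(0,\eta)$ and $(1-\eta,1)$ gives
$$\mathsf P(\lambda<\eta)\le\frac{e^{-(1-2\eta)y}}{c\alpha\eta}.$$
With $y_0=\log(1/\alpha)/(1-3\eta)$, we conclude that

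$$1-g(y)\le\mathbf 1_{y\le y_0}+C_\eta/y.\tag{14}$$

The $\mathrm{Gamma}(N+\tfrac32)$ mixture is the law of $\frac12|ze_1+Z|^2$, where $Z\sim N(0,I_3)$. Also $2k\langle1/y\rangle_k\le4$ for $k\ge1$. Hence

$$G(z)\le z^2\,\Phi(\sqrt{2y_0}-z)+4C_\eta\le(\sqrt{2y_0}+1)^2+4C_\eta,$$

where the last step uses $x^2\Phi(-x)\le1$ for $x\ge0$. Since $\eta$ is arbitrary, $L_p\le(2+o(1))\log p$.

*Part (ii).* First let $\Sigma=I$. Let $m$ be the convolution of the prior with $\phi_1$, and let $\bar m(\rho)$ be its average over the sphere of radius $\rho$. Brown (1971) shows that the generalized Bayes estimator is admissible if $|\nabla\log m|$ is bounded and
$$\int_1^\infty\frac{d\rho}{\rho^{p-1}\bar m(\rho)}=\infty .$$

The $j$th entry of $\nabla\log m$ is $-(1-g(x_j^2/2))x_j$, which is bounded by (14). For $\rho\ge1$, the product structure gives $\int_{[-\rho,\rho]^p}m\le C_p\,\rho^{p\alpha}=C_p\,\rho^2$. By the Cauchy–Schwarz inequality, each interval $[2^k,2^{k+1}]$ then contributes at least a fixed positive amount to Brown's integral. So the integral diverges.

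For general $\Sigma$, divide the $j$th coordinate by $\sigma_j$. The estimator is scale equivariant, so this gives the same estimator in the standard problem. The loss now has weights $w_j=\sigma_j^2/\max_i\sigma_i^2\in(0,1]$, up to a constant factor.

We use the standard device for changing a quadratic loss. Suppose that $\hat\beta+h$ dominates $\hat\beta$ under the weighted loss, and let $e=\hat\beta-\beta$ be the error. We have
$$(e_j+w_jh_j)^2-e_j^2\le w_j\{(e_j+h_j)^2-e_j^2\}.$$
So the estimator with coordinates $\hat\beta_j+w_jh_j$ dominates $\hat\beta$ under the unweighted loss. This contradicts the case $\Sigma=I$. ∎

**Proof of Proposition 6.** Let a monotone estimator satisfy the bound with constant $\Lambda$. For every projection $P\in\mathcal A$,

$$R(\theta,I)\le R(\theta,P+2P^\perp)\le\Lambda\{1+\operatorname{rank}P+|P^\perp\theta|^2\}.\tag{15}$$

For diagonal matrices, minimizing over $P$ gives $R(\theta,I)\le\Lambda\{1+\sum_j\min(\theta_j^2,1)\}$. Donoho and Johnstone (1994, Theorem 3) prove that
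$$\inf_{\hat\theta}\sup_\theta\frac{R(\theta,I)}{1+\sum_j\min(\theta_j^2,1)}\sim2\log p .$$
This gives the lower bound. For the upper bound, Theorem 5(iii) shows that (2) satisfies $R\le\max(4,L_p)(1+R^{\rm cut})$ whenever $I\preceq\Sigma\preceq2I$.

For the algebra of all matrices, let $P$ in (15) project onto the span of $\theta$. Then $R(\theta,I)\le2\Lambda$ for every $\theta$. The minimax risk is $p$, so $\Lambda\ge p/2$. Least squares is monotone and has risk at most $2p$, which gives the upper bound. ∎
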